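# Reversing Semantic Collapse in Tabular RLVR: From Adaptive Baselines to Shared Credit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the tabular softmax model of reinforcement learning with verifiable rewards (RLVR), finite-sample policy gradient with Robbins–Monro step sizes collapses onto one correct response. We ask how far a better estimator can undo this collapse, for one prompt with binary rewards and no KL penalty.

We study a class of bounded updates that contains GRPO and REINFORCE with adaptive baselines, step sizes, group sizes and bounded importance weighting. Under any such update, $j\ge3$ correct responses ever hold a fixed share simultaneously with probability $O(D_j^{\Lambda})$ for some $\Lambda>0$. Here $D_j$ is the initial ratio of the $j$-th largest correct-response probability to the geometric mean of the largest $j$. For on-policy updates, $\Lambda$ approaches $j-2$ as the steps shrink, and a construction at high initial accuracy shows that $j-2$ is optimal.

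Two modes behave differently. Given a constant step size at most one and exact probabilities of the correct responses, an adaptive baseline restores two semantic classes permanently, almost surely. Sharing credit among equally likely correct responses, which leaves the class above, almost surely makes the success-conditional distribution exactly uniform. Both estimators are bounded, on-policy and unbiased for the ordinary policy gradient.

## 1 Introduction

RLVR raises accuracy while narrowing the set of correct solutions that a model produces. Anonymous (2026) explain this in a tabular model. They prove that finite-sample updates with Robbins–Monro step sizes almost surely concentrate on one semantic class, and they identify gradient estimation as the cause. Their remedy, SCARS, tracks semantic coverage, redirects rollouts, and changes the credit given to stored prefixes.

If estimation is the cause, one may hope to repair the estimator and keep the objective. Coverage information could be used to choose baselines, step sizes or sampling distributions. This leads to our question:

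*How many collapsed modes can a policy-gradient estimator bring back, and with what probability?*

For the usual ways of tuning an estimator, there is a sharp break between two modes and three. Suppose one correct response dominates and each of the others has conditional probability $\delta$. A suitable baseline restores a second mode with probability one. In the regime of small on-policy steps and high initial accuracy, the best probability of restoring $j\geq 3$ responses has exponent $(j-2)/j$ in $\delta$. For three responses this is about $\delta^{1/3}$.

The obstacle is the covariance of the sampling noise. An estimator with a different covariance and the same mean can restore every mode.

Our contributions are:

- **A lower bound on the persistence of collapse.** For every bounded update with Fisher-shaped noise and a forward drift (Definition 1), we bound the probability of ever recovering $j\ge3$ modes. The bound holds over an infinite horizon and under adaptive tuning (Theorem 1).
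- **The optimal exponent.** With small on-policy steps and high initial accuracy, the exponent $j-2$ is attained, even when the recovery must be permanent (Theorem 2).
- **Unbiased estimators that reverse collapse.** With a constant step size at most one and exact probabilities, a baseline guarantees two classes and shared credit guarantees all of them (Theorem 3).

## 2 Related Work

**Collapse and recovery in RLVR.** The closest work is Anonymous (2026), whose model we use. Sinha et al. (2026), Lochab et al. (2026) and d'Aliberti et al. (2026) analyze how expected policy gradients amplify an initial lead among equally rewarded outcomes. Sinha et al. conclude that preventing collapse requires a different objective. Theorem 3 shows that this conclusion does not extend to all unbiased stochastic updates.

On recovery, d'Aliberti et al. show that a rare mode receives a vanishing expected gradient, and that an added replay loss retains stored modes. Li et al. (2026) report that only 2.6% of under-sampled runs recover within 200 updates of a KL-regularized simulation. We know of no earlier recovery bound that holds for all time and all adaptive baselines, or that identifies its dependence on the number of modes.

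**Baselines and sampling noise.** Chung et al. (2021) showed that baselines can change the qualitative behavior of policy optimization, beyond their effect on variance. Mei et al. (2024) and Robertson et al. (2025) proved that REINFORCE reaches optimal reward at any constant step size. The latter allow tied actions, among which the policy need not settle. Our auxiliary Lemma 4 is in that spirit.

Lattimore (2026) uses conservation of the logit sum and the process $e^{-\theta_i}$ in a diffusion analysis, and both appear in our proofs. Stabilization by noise is classical (Arnold et al., 1983), as is the study of recurrence under adaptively chosen step distributions (Peres et al., 2013). Our baseline $b=1$ is the negative-only reinforcement of Zhu et al. (2025), and our credit sharing is an instance of Rao–Blackwellization.

## 3 When Can Collapsed Modes Be Recovered?

### 3.1 Setting

Fix a prompt with $n$ responses. Responses $1,\dots,m$ are correct and have reward $r=1$. The rest have reward $0$, and $2\le m<n$. The policy is $\pi_k=\operatorname{softmax}(\theta_k)$ and its accuracy is $R_k=\sum_{i\le m}\pi_{k,i}$.

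The success-conditional distribution is $p_k=(\pi_{k,i}/R_k)_{i\le m}$. Summing $p_k$ over semantic classes gives $\nu_k$. Parenthesized indices denote decreasing order, and $\mathbb E_k$ conditions on the history before step $k$.

We measure the balance of the $j$ leading correct responses by

$$D_j(p)=\frac{p_{(j)}}{(p_{(1)}\cdots p_{(j)})^{1/j}}\in(0,1].$$

Since $p_{(1)}\ge1/m$, and every class contains a response with at least $1/m$ of its mass,

$$\nu_{(j)}/m\le p_{(j)}\le D_j(p)\le(m\,p_{(j)})^{1/j}.\tag{1}$$

REINFORCE with baseline $b_k$ and independent samples $Y^1,\dots,Y^G\sim\pi_k$ is

$$\theta_{k+1}=\theta_k+\frac{\eta}{G}\sum_{g=1}^G\big(r(Y^g)-b_k\big)(e_{Y^g}-\pi_k).\tag{2}$$

It is unbiased for any baseline chosen from the past. Our lower bound covers a larger class. Write $F(p)=\operatorname{diag}(p)-pp^\top$ for the Fisher matrix.

**Definition 1 (Regular rule).** Let $\kappa>0$ and $\rho,B\ge1$. A rule is $(\kappa,\rho,B)$-*regular* if, at every step, the correct logits change by $\xi+hp_k$ for a random vector $\xi$ and scalar $h$ such that:

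1. $\sum_i\xi_i=0$, $\|\xi\|_\infty\le\kappa$ and $|h|\le\kappa$;
2. $\mathbb E_k\xi=0$ and $\sigma_k^2F(p_k)\preceq\mathbb E_k[\xi\xi^\top]\preceq\rho\sigma_k^2F(p_k)$, for some $\sigma_k\ge0$ determined by the past;
3. $\mathbb E_k|h|\le B\,\mathbb E_kh$.

Appendix A.1 verifies the following examples, for step sizes at most $\eta$.

| Update | $\kappa$ | $\rho$ | $B$ |
|---|---|---|---|
| GRPO | $\eta/2$ | $1$ | $1$ |
| REINFORCE with $\lvert b_k\rvert+\lvert1-b_k\rvert\le B$ | $\eta B$ | $1$ | $B$ |
| The same, sampled from $\mu_k$ with weights $\pi_k/\mu_k\in[1/w,w]$ | $\eta Bw$ | $w^2$ | $B$ |

The step size, group size, baseline, sampling distribution and choice of row may all depend on the entire past, including its semantic labels.

### 3.2 A lower bound for three or more modes

**Theorem 1 (Persistence of collapse).** *Let $3\le j\le m$, and consider any $(\kappa,\rho,B)$-regular rule. Suppose that $\Lambda>0$ and $\alpha=m\Lambda/j$ satisfy*

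$$8B\alpha\kappa\le1,\qquad \Lambda+\alpha\big(\rho e^{2(\alpha+1)\kappa}-1\big)\le j-2.\tag{3}$$

*There is $C=C(m,j,\Lambda,\kappa,B)$ such that, for every $\theta_0$ and $d\in(0,1]$,*

$$\Pr\big(\exists k:\ D_j(p_k)\ge d\big)\le C\,\big(D_j(p_0)/d\big)^{\Lambda}.\tag{4}$$

*In particular, $j$ semantic classes ever hold mass at least $\varepsilon$ each at the same time with probability at most $C(mD_j(p_0)/\varepsilon)^\Lambda$.*

Condition (3) holds for all sufficiently small $\Lambda$, whatever the constants. For fixed $m$ and $B$, it holds for any given $\Lambda<j-2$ once $\kappa$ and $\rho-1$ are small enough. No assumption is made on the accuracy or on the summability of the steps.

The following heuristic explains the exponent, although the proof does not use it. A rare logit $\theta_i$ moves with variance proportional to $e^{\theta_i}$. After a time change, $e^{-\theta_i}$ therefore resembles the squared norm of a planar Brownian motion. Restoring $j$ modes requires $j-1$ such motions to be near the origin together. This is a return problem in dimension $2(j-1)$, which is recurrent only for $j=2$. For larger $j$, the return probability decays as the squared norm to the power $-(j-2)$.

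### 3.3 Optimality of the exponent

**Theorem 2 (Matching recovery).** *Let $3\le j\le m$, $G\ge1$ and $\gamma\in(0,1)$. For every sufficiently small constant step size $\eta$, there is $c=c(m,j,G,\gamma,\eta)>0$ with the following property. For every $p_0$ there is $R^*<1$ such that, whenever $R_0\ge R^*$, update (2) with suitable adaptive baselines in $[0,1]$ satisfies*

$$\Pr\big(p_{k,(1)}=\dots=p_{k,(j)}\text{ for all large }k\big)\ge c\,D_j(p_0)^{\,j-2+\gamma}.$$

Theorem 1 bounds even a momentary recovery, while Theorem 2 achieves a permanent one. The two therefore have the same optimal exponent in this regime.

Theorem 2 concerns responses. It applies to semantic classes when each correct response forms its own class. For $p_0=(1-(m-1)\delta,\delta,\dots,\delta)$ we have $D_j(p_0)\asymp\delta^{1/j}$, which gives the exponent $(j-2)/j$ stated in the introduction.

## 4 Method

Theorem 1 leaves two possibilities open: recovering only two modes, or changing the shape of the noise. One construction realizes both. It runs plain REINFORCE until a trailing response comes within one step of the leader, and then shortens the step so that a favorable group produces an exact tie.

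### 4.1 Step 1. Blocks and challengers

Partition the correct responses into *blocks*, and let $I_l$ be the block of $l$. The *leader* $i$ is the correct response with the largest logit, taking the smallest index in a tie.

- **Rule A (baseline only).** Blocks are singletons. The *challengers* are the correct responses outside the leader's semantic class.
- **Rule B (shared credit).** Blocks are the maximal sets of correct responses with equal logits. The challengers are the correct responses outside the leader's block.

### 4.2 Step 2. The baseline

For a challenger $l$, set

$$s_l=\frac{\theta_i-\theta_l}{\eta\,(1/|I_l|+\pi_i-\pi_l)}.\tag{5}$$

Let $s=\min_l s_l$, with $s=\infty$ if there is no challenger. Use the baseline

$$b_k=\max\{1-s,0\}\cdot\mathbf 1\{R_k\ge1/2\}\in[0,1].$$

### 4.3 Step 3. The update

Let $v_y$ be the uniform probability vector on $I_y$ if $y$ is correct, and let $v_y=e_y$ otherwise. Sample on-policy and update

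$$\theta_{k+1}=\theta_k+\frac{\eta}{G}\sum_{g=1}^G\big(r(Y^g)-b_k\big)(v_{Y^g}-\pi_k).\tag{6}$$

Probabilities and rewards are constant on blocks, so $v_Y$ is the conditional mean of $e_Y$ given the block of $Y$. Hence (6) is unbiased. Under Rule A it is exactly (2).

**Theorem 3 (Almost-sure recovery).** *Fix $G\ge1$, a constant $\eta\in(0,1]$ and any $\theta_0$.*

*(a) Suppose the correct responses occupy at least two classes. Under Rule A, almost surely $R_k\to1$, and for all large $k$ two responses from different classes share the largest value of $p_k$. In particular, $\nu_{k,(2)}\ge1/m$ for all large $k$.*

*(b) Under Rule B, almost surely $R_k\to1$, and $p_k$ is exactly uniform on all $m$ correct responses for all large $k$.*

Rule A is regular. By Theorems 1 and 3(a), two is therefore the largest number of classes that a regular rule can guarantee from every initial policy. Part (b) shows that Theorem 1 cannot be extended to all bounded unbiased estimators.

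**Remark (Square-summable steps).** Theorem 3 has no analogue under the Robbins–Monro conditions. Take deterministic steps $\eta_k$ and any unbiased estimator with entries bounded by $B$. Suppose one correct logit initially leads the others by at least $2x$. While it leads, each gap has nonnegative drift, and its martingale part has total variance at most $4B^2\sum_k\eta_k^2$. By Kolmogorov's inequality, the lead ever falls to $x$ with probability at most $4mB^2\sum_k\eta_k^2/x^2$. Thus even a second mode cannot be guaranteed.

## 5 Conclusion

In the tabular model, tuning a regular estimator can guarantee two modes and no more. For small on-policy steps, the recovery probability for $j\ge3$ responses has optimal exponent $j-2$ in $D_j$. Guaranteeing more modes requires leaving this class, but it does not require bias.

The results are theoretical and concern one prompt with independent logits. The constants depend on $m$. Rules A and B use the exact probabilities of all correct responses, and we give no bound on their recovery time. Theorem 1 makes no claim about KL penalties, replay losses or the prefix credit of SCARS.

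## Appendix A: Complete Theoretical Analysis

Appendix A.1 checks the examples of regular rules, and A.2 constructs the potential behind Theorems 1 and 2. Appendices A.3–A.5 prove the three theorems. We omit the time index within a single step.

### A.1 Examples of regular rules

**REINFORCE.** Draw $Y\sim\mu$ and put $w_Y=\pi_Y/\mu_Y$. On the correct coordinates, the increment $\eta w_Y(r(Y)-b)(e_Y-\pi)$ equals $\xi+hp$, where

$$\xi=\eta w_Y(1-b)\,r(Y)(e_Y-p),\qquad h=\eta w_Y\big[(1-b)(1-R)\,r(Y)+bR\,(1-r(Y))\big].$$

Then $\mathbb E\xi=0$ and

$$\mathbb E\xi\xi^\top=\eta^2(1-b)^2R\sum_{i\le m}w_ip_i(e_i-p)(e_i-p)^\top .$$

The sum lies between $F(p)/w$ and $wF(p)$. Also,

$$\mathbb Eh=\eta R(1-R),\qquad \mathbb E|h|=(|b|+|1-b|)\,\mathbb Eh.$$

Averaging $G$ independent samples divides the covariance by $G$, preserves $\mathbb Eh$, and does not increase $\mathbb E|h|$.

**GRPO.** The advantages sum to zero, so the terms in $\pi$ cancel. Suppose $M$ samples are correct, with $0<M<G$. The correct logits change by $a\sum_{g:\,r(Y^g)=1}e_{Y^g}$, where $a=(\eta/G)\sqrt{(G-M)/M}$. Other groups give no update.

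Take $h=aM\in[0,\eta/2]$ and $\xi=a\sum_{g:\,r(Y^g)=1}(e_{Y^g}-p)$. Given the rewards, the correct samples are independent with law $p$. Thus $\xi$ is centered, and its covariance is a scalar multiple of $F(p)$.

### A.2 A potential for $j$ modes

Fix $\lambda\in(0,1)$ and put $\Lambda=j\lambda$ and $\alpha=m\lambda$. For a set $A$ of $j$ correct responses, let $\beta_i=1$ for $i\in A$. For the other correct responses, let the $\beta_l$ be independent $\mathrm{Beta}(\lambda,1-\lambda)$ variables. Angle brackets denote expectation over $\beta$. Define

$$N=\sum_{i\le m}\frac{\beta_i}{p_i},\qquad W=N^{-\alpha}\prod_{i\le m}p_i^{-\lambda},\qquad V_A(p)=\langle W\rangle,\qquad V=\max_AV_A .$$

For every $A$ we have $N\ge1/p_{(j)}$.

**Lemma 1 (Size of the potential).** *The maximum is attained when $A$ consists of $j$ most likely correct responses. For this $A$, and constants $c_1,C_1>0$ depending only on $m,j,\lambda$,*

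$$c_1D_j^\Lambda\le V\le C_1D_j^\Lambda,\qquad \langle W/N\rangle\ge c_1\,p_{(j)}D_j^\Lambda .$$

*Proof.* If $i\in A$, $l\notin A$ and $p_l\ge p_i$, then $1/p_l+\beta_l/p_i\le1/p_i+\beta_l/p_l$. Exchanging $i$ and $l$ therefore cannot decrease $V_A$. This proves the first claim.

We use $\Pr(\beta_l\le x)\asymp x^\lambda$ for $x\in(0,1]$. The event that $\beta_l\le p_l/p_{(j)}$ for all $l\notin A$ has probability at least $c\prod_{l\notin A}(p_l/p_{(j)})^\lambda$. On this event, $N\le m/p_{(j)}$. Since $D_j^\Lambda=p_{(j)}^{\Lambda}\prod_{i\in A}p_i^{-\lambda}$, both lower bounds follow.

For the upper bound, $N^{-\alpha}$ is a constant multiple of $\int_0^\infty t^{\alpha-1}e^{-tN}dt$, and $\langle e^{-s\beta_l}\rangle\le Cs^{-\lambda}$ for all $s>0$. Hence

$$\langle N^{-\alpha}\rangle\le C\prod_{l\notin A}p_l^\lambda\int_0^\infty t^{\Lambda-1}e^{-t/p_{(j)}}dt=C'p_{(j)}^\Lambda\prod_{l\notin A}p_l^\lambda .\qquad\square$$

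Next, define the probability vector $\omega_i=\beta_i/(p_iN)$ and write $|\beta|=\sum_i\beta_i$. Set

$$U=\omega^\top F(p)\,\omega=\frac{\beta\cdot\omega}{N}-\frac{|\beta|^2}{N^2},\qquad Q=\operatorname{tr}\big(F(\omega)F(p)\big)=\frac{|\beta|-\beta\cdot p}{N}-U .$$

Then $0\le U\le1/N$ and $0\le Q\le m/N$. The Beta law was chosen to produce the following cancellation.

**Lemma 2 (Exact identity).** *For every $A$,*

$$\big\langle W(\alpha U-Q)\big\rangle=\Big\langle\frac WN\Big(\Lambda+1-j+\beta\cdot p-(\alpha+1)\frac{|\beta|^2}{N}\Big)\Big\rangle .\tag{7}$$

*Proof.* By the definitions,

$$N(\alpha U-Q)=(\alpha+1)\,\beta\cdot\omega-|\beta|+\beta\cdot p-(\alpha+1)|\beta|^2/N .\tag{8}$$

The function $x^\lambda(1-x)^{1-\lambda}$ vanishes at $0$ and $1$, and its derivative is $(\lambda-x)x^{\lambda-1}(1-x)^{-\lambda}$. Integration by parts therefore gives, for smooth $\phi$ and $l\notin A$,

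$$\langle\beta_l(1-\beta_l)\,\partial_{\beta_l}\phi\rangle=\langle(\beta_l-\lambda)\phi\rangle .$$

Take $\phi=W/N$, which is proportional to $N^{-\alpha-1}$ as a function of $\beta$. We obtain

$$-(\alpha+1)\langle(1-\beta_l)\,\omega_l\,\phi\rangle=\langle(\beta_l-\lambda)\phi\rangle .$$

Now $\beta\cdot\omega=1-\sum_{l\notin A}(1-\beta_l)\omega_l$ and $|\beta|=j+\sum_{l\notin A}\beta_l$. Summing over $l\notin A$ yields

$$\big\langle\phi\,\big((\alpha+1)\beta\cdot\omega-|\beta|\big)\big\rangle=\big(\alpha+1-(m-j)\lambda-j\big)\langle\phi\rangle=(\Lambda+1-j)\langle\phi\rangle .$$

Substituting this into (8) proves (7). $\square$

In terms of logits, $W=\big(\sum_{i\le m}\beta_ie^{-\theta_i}\big)^{-\alpha}e^{-\lambda\sum_{i\le m}\theta_i}$. An increment $\xi+hp$ with $\sum_i\xi_i=0$ therefore changes $W$ to $W'$, where

$$\frac{W'}{W}=e^{-\lambda h}\Big(\sum_i\omega_ie^{-\xi_i-hp_i}\Big)^{-\alpha}.\tag{9}$$

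Let $X=\big(\sum_i\omega_ie^{-\xi_i}\big)^{-\alpha}$ be the value of (9) at $h=0$, and let $K=\rho e^{2(\alpha+1)\kappa}$.

**Lemma 3 (One step).** *Under a regular rule, for every fixed $\beta$,*

$$\frac{\alpha\sigma^2}{2}e^{-\alpha\kappa}(\alpha U-KQ)\le\mathbb E_kX-1\le\frac{\alpha\sigma^2}{2}e^{-(\alpha+2)\kappa}(K\alpha U-Q).\tag{10}$$

*If also $8B\alpha\kappa\le1$ and $p_{(j)}\le d_0:=1/(4Bm^2e^{3\kappa})$, then $\mathbb E_k[W'/W]\le\mathbb E_kX$.*

*Proof.* Put $a=\alpha\,\omega\cdot\xi$ and $q=\log\sum_i\omega_ie^{-\xi_i}+\omega\cdot\xi$, so that $X=e^{a-\alpha q}$.

The second derivative of $t\mapsto\log\sum_i\omega_ie^{-t\xi_i}$ is the variance of $\xi$ under a tilted version of $\omega$. For $t\in[0,1]$, the tilt changes each weight by a factor in $[e^{-2\kappa},e^{2\kappa}]$. It therefore changes the variance by a factor in the same interval. By Taylor's theorem,

$$e^{-2\kappa}\,\xi^\top F(\omega)\xi\le2q\le e^{2\kappa}\,\xi^\top F(\omega)\xi .$$

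Both $|a|$ and $|\log X|$ are at most $\alpha\kappa$. Hence, for some $|z_1|,|z_2|\le\alpha\kappa$,

$$X=1+a+\tfrac12a^2e^{z_1}-\alpha q\,e^{z_2}.$$

Regularity gives $\mathbb E_ka=0$, together with

$$\mathbb E_ka^2\in\alpha^2\sigma^2U\cdot[1,\rho],\qquad \mathbb E_k\,\xi^\top F(\omega)\xi\in\sigma^2Q\cdot[1,\rho].$$

These estimates prove (10).

For the last claim, note that $\omega\cdot p=|\beta|/N\le mp_{(j)}$. Tilting $\omega$ by $e^{-\xi_i-tp_i}$ with $|t|\le\kappa$ multiplies each weight by at most $e^{3\kappa}$. Differentiating the logarithm of (9) in $h$ then shows that

$$W'/W=Xe^{-\lambda h(1-\vartheta)},\qquad 0\le\vartheta\le m^2e^{3\kappa}p_{(j)}\le\frac1{4B}.$$

By the mean value theorem, $W'/W=X-\lambda h(1-\vartheta)e^z$ with $|z|\le2\alpha\kappa\le1/(4B)$. Since $|(1-\vartheta)e^z-1|\le e^{1/4}/(2B)<1/B$,

$$W'/W\le X-\lambda h+\lambda|h|/B .$$

Take expectations and apply condition 3 of Definition 1. $\square$

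### A.3 Proof of Theorem 1

Set $\lambda=\Lambda/j$, which is less than one by (3). Lemma 2, together with $\beta\cdot p\le1$ and $U\le1/N$, gives for every $A$

$$\langle W(K\alpha U-Q)\rangle\le\big(\Lambda+2-j+(K-1)\alpha\big)\langle W/N\rangle\le0 .$$

The last inequality is (3). By Lemma 3, $\mathbb E_kV_A(p_{k+1})\le V_A(p_k)$ whenever $p_{k,(j)}\le d_0$.

First let $d\le d_0$, and let $\tau$ be the first time that $D_j(p_k)\ge d$. Before $\tau$, inequality (1) gives $p_{k,(j)}<d_0$. Thus $\sum_AV_A(p_{k\wedge\tau})$ is a nonnegative supermartingale.

By Lemma 1, its initial value is at most $\binom mjC_1D_j(p_0)^\Lambda$, and its value at $\tau$ is at least $c_1d^\Lambda$. The maximal inequality proves (4).

For $d>d_0$, apply the bound at $d_0$ and multiply $C$ by $d_0^{-\Lambda}$. The statement about classes follows from (1). $\square$

### A.4 Proof of Theorem 2

Take $\Lambda=j-2+\gamma$, so that $\lambda<1$ and $\alpha<m$. Choose $d>0$ and require $\eta\le1$ to be small enough that

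$$md+(m+1)m^2d\le\gamma/2,\qquad m\big(e^{2(m+1)\eta}-1\big)\le\gamma/4 .$$

**The chain at perfect accuracy.** Let $\tilde p_k$ start at $p_0$ and follow (2) with $b=0$ and the incorrect responses removed. This rule is regular with $h=0$, $\rho=1$, $\kappa=\eta$ and $\sigma^2=\eta^2/G$.

Suppose $D_j\le d$, and let $A$ be the $j$ most likely responses. Then $\beta\cdot p\ge1-md$ and $N\ge1/d$, so the inner parenthesis on the right of (7) is at least $\gamma/2$. Using $Q\le m/N$, we get

$$\langle W(\alpha U-KQ)\rangle\ge\frac\gamma4\langle W/N\rangle .$$

We have $V\ge V_A$, with equality at the current state. Lemmas 1 and 3 and inequality (1) therefore give

$$\mathbb E_kV(\tilde p_{k+1})-V(\tilde p_k)\ge c'D_j(\tilde p_k)^{j+\Lambda}$$

for a constant $c'>0$.

Assume $D_j(p_0)\le d$, take $0<d'<D_j(p_0)$, and stop when $D_j$ leaves $[d',d]$. Until then the drift of $V$ is bounded below by a positive constant. Since $V\le C_1$, the exit time has finite mean. Optional stopping gives

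$$c_1D_j(p_0)^\Lambda\le C_1\Pr(\text{exit above }d)+C_1(d')^\Lambda .$$

Letting $d'\downarrow0$,

$$\Pr\big(\exists k:\ D_j(\tilde p_k)>d\big)\ge(c_1/C_1)\,D_j(p_0)^\Lambda .\tag{11}$$

This is trivial if $D_j(p_0)>d$. Choose a finite horizon $t$ by which half of the lower bound in (11) is attained.

**Adding the incorrect responses.** Run (2) with $b=0$ until $D_j>d$. With baselines in $[0,1]$, each logit moves by at most $\eta$ per step, so $1-R_k\le e^{2\eta k}(1-R_0)$.

There are finitely many sequences of $t$ all-correct groups. As $R_0\to1$, their probabilities and their trajectories of $p_k$ converge to those of $\tilde p_k$, uniformly in the incorrect logits. For $R_0$ close enough to one, $D_j>d$ is thus reached by time $t$ with at least a quarter of the lower bound in (11).

**Making the recovery permanent.** At that time, (1) shows that the $j$ largest correct logits are within $x_0=\log(m/d^j)$ of the leader $i$. Keep $i$ fixed and treat the other $j-1$ responses one at a time. For response $l$, use $1-b=\min\{1,s_l\}$, where $s_l$ is (5) with $|I_l|=1$.

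If all $G$ samples equal $l$, the gap $\theta_i-\theta_l$ either falls by at least $\eta$ or becomes zero. The gap $x$ between $i$ and any other correct response $u$ becomes

$$x-\eta(1-b)(\pi_i-\pi_u)\in[0,x],\tag{12}$$

because $0\le\pi_i-\pi_u\le x$ and $\eta\le1$. At most $t'=j\lceil x_0/\eta\rceil$ such steps therefore tie all $j$ responses at the top.

Increase $R^*$ so that $R_k\ge1/2$ through time $t+t'$. Each required group then has conditional probability at least $(e^{-x_0}/2m)^G$. The whole sequence has probability bounded below independently of $p_0$. If any required group fails to occur, continue with $b=0$.

Once the tie is formed, use $b=1$ forever. The correct logits then change only by nonnegative multiples of their own probabilities. This preserves their order and their ties. $\square$

### A.5 Proof of Theorem 3

We first show that, without a baseline, no block can trail forever.

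**Lemma 4 (Return of a block).** *Fix a partition into blocks and initial logits that are constant on blocks. Run (6) with this partition, $b=0$ and constant $\eta\le1$. For every block $I$, almost surely $\pi_k(I)\ge1-1/m$ for some $k$.*

*Proof.* The sum of all logits is conserved, so normalize it to zero. Fix $l\in I$. By unbiasedness, the increment $\Delta_l$ of $\theta_l$ has mean $\eta\pi_l(1-R)\ge0$.

While $\pi(I)<1-1/m$, a sample from $I$ contributes $(1-\pi(I))/|I|\ge m^{-2}$ to coordinate $l$ of the sum in (6). Hence $\mathbb E_k\Delta_l^2\ge\eta^2\pi_l/(Gm^4)$.

Take $L>\max\{2,\|\theta_0\|_\infty\}$. Let $\tau$ be the first time that one of the following holds:

$$\pi(I)\ge1-1/m,\qquad \theta_l\le-2L,\qquad \min_u\theta_u\le-4L .$$

Up to and including time $\tau$, all logits lie in $[-5L,5nL]$. Before $\tau$, the drift of $(\theta_l+5L)^2$ is at least $\eta^2\pi_l/(Gm^4)$. Therefore

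$$\mathbb E\sum_{k<\tau}\pi_{k,l}\le CL^2,\tag{13}$$

with $C$ independent of $L$. As $\pi_l$ is bounded away from zero before $\tau$, we have $\tau<\infty$ almost surely.

A logit $\theta_u$ decreases by at most $\eta\pi_u$ in one step. To reach $-4L$, it must lose at least $L-1$ during steps that start at or below $-3L$. At such steps before $\tau$, we have $\pi_u\le e^{-L}\pi_l$. By (13) and Markov's inequality, the third stopping condition has probability at most $nCL^2e^{-L}/(L-1)$.

Optional stopping gives $\mathbb E\theta_{\tau,l}\ge-L$. Since $\theta_{\tau,l}\le5nL$, it follows that $\Pr(\theta_{\tau,l}>-2L)\ge1/(5n+2)$.

Letting $L\to\infty$, the target $\pi(I)\ge1-1/m$ is reached with probability at least $1/(5n+2)$ from every starting point. The Markov property and Lévy's zero–one law raise this probability to one. $\square$

We now treat Rules A and B together.

**Accuracy tends to one.** Since $b\in[0,1]$, the sum of the correct logits never decreases. The largest correct logit is therefore bounded below.

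For an incorrect response $l$, the increment of $\theta_l$ has mean $-\eta R\pi_l$. Because $b\le2R$, its variance is at most

$$\eta^2(R\pi_l^2+b^2\pi_l)\le3\eta^2R\pi_l .$$

By martingale convergence and the martingale strong law, almost surely one of two cases holds:

- $\sum_kR_k\pi_{k,l}<\infty$ and $\theta_{k,l}$ converges;
- $\theta_{k,l}\to-\infty$.

All incorrect logits are thus bounded above, so $\inf_kR_k>0$. In either case $\pi_{k,l}\to0$. Hence $R_k\to1$.

**Close steps produce ties.** Call a step *close* if $R_k\ge1/2$ and $s\le1$. At a close step, a challenger $l$ attaining $s$ is within $2\eta\le2$ of the leader. With conditional probability at least $(e^{-2}/2m)^G$, all samples equal $l$. Call this a *success*.

By (5), a success ties the block of $l$ with the leader. By (12), no other correct response passes them. By the conditional Borel–Cantelli lemma, infinitely many close steps almost surely give infinitely many successes.

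Under Rule B, ties never break, because $v_Y$ and $\pi$ are constant on blocks. Each success reduces the number of blocks. There are therefore only finitely many close steps.

Under Rule A, consider a success that occurs after the last time with $R_k<1/2$. It creates a tie at the top between two classes, so $s=0$ and $b=1$. As in Appendix A.4, this tie then persists forever, and conclusion (a) holds.

Consequently, on the event that the claimed conclusion fails, almost surely there is a time after which $s>1$, $b=0$, the partition is constant, and a challenger exists.

**That event has probability zero.** When $b=0$ and $s>1$, one step increases $\theta_l-\theta_i$ by at most

$$\eta\,(1/|I_l|+\pi_i-\pi_l)<\theta_i-\theta_l$$

for every challenger $l$. Every challenger thus stays strictly below the previous leader, and the set of challengers never changes.

Some fixed block $I$ therefore never again contains the leader. The leader holds at least $1/m$ of the correct mass, so $\pi_k(I)<1-1/m$ from then on.

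For each deterministic starting time and each partition, couple the process with the chain of Lemma 4 until their update rules first differ. Lemma 4 shows that the behavior just described has probability zero. A countable union over starting times and partitions completes the proof. $\square$
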